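# Bias correction of every order for a general class of beta regression models with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simas, Barreto-Souza and Rocha removed the $O(n^{-1})$ bias of the maximum likelihood estimators in beta regressions with nonlinear predictors for the mean and the precision, the number of parameters being fixed. We add $k$ linear covariates to the mean predictor, where $k$ may be as large as $\kappa n$ for any $\kappa<1$. For every $m$ we construct root-$n$ consistent estimators with bias $O(n^{-m})$. The design is fixed, no sparsity is assumed, and the individual means need not be consistently estimable. For a log-linear precision with continuous covariates, $k\le\kappa n$ is the only condition on the design matrix of the mean. The conclusion can fail if $k/n\to1$.

## 1 Introduction

Beta regression describes responses in $(0,1)$ through a mean and a precision. Ferrari and Cribari-Neto (2004) used a linear predictor and a constant precision, and Ospina et al. (2006) studied the bias of the maximum likelihood estimators (MLEs) in that model. Simas et al. (2010) allowed nonlinear predictors for both parameters. They computed the $O(n^{-1})$ bias from the formula of Cox and Snell (1968) and subtracted an estimate of it.

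Later work on beta regression has mostly remained at this order. Kosmidis and Firth (2010) gave an algorithm for the adjusted score of Firth (1993) and pointed out errors in the earlier literature. Grün et al. (2012) implemented the corrections with dispersion covariates, and Kenne Pagui et al. (2017) treated median bias. This theory keeps the number of parameters fixed. Yet bias matters most when parameters are numerous: the example of Simas et al. has 11 mean parameters and 32 observations.

In fixed dimension, iteration removes bias to any order (Hall and Martin, 1988). In growing dimension, the bounds for iterated corrections improve by powers of dimension over sample size (Koltchinskii, 2022). The main result of Guerrier et al. (2020) presupposes an estimator of all the parameters whose bias already tends to zero. In stratified models, the methods of Lunardon (2018) and Bellio et al. (2023) need growing strata. The higher-order orthogonalization of Bonhomme et al. (2024) needs consistent estimates of the nuisance parameters. None of these results covers, say, a beta regression with one intercept for each pair of observations, which is a problem of the type of Neyman and Scott (1948).

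Our goal is to remove the bias to every order when the number of covariates is any fraction of $n$ below one, while retaining nonlinear terms and dispersion covariates. To our knowledge, even the $O(n^{-1})$ term has not been removed for this class in that regime.

Several ideas are borrowed. Moment conditions free of incidental parameters are the subject of functional differencing (Bonhomme, 2012; Bonhomme et al., 2026). Unbiased estimation by Laplace inversion is classical (Washio et al., 1956), and Stefanski (1989) used unbiased substitutes of this kind in estimating equations. We correct the diagonal of a bilinear form as Kline et al. (2020) do for linear models. The main new steps are the nondegeneracy of our equations (Lemma 2), global identification (Lemma 4), and the estimation of bias terms without estimating the means (Lemma 5).

Section 2 describes the model. Section 3 proves the main theorem, and Section 4 extends it to means and precisions. Section 5 treats special cases and shows that the range of $k$ is sharp. Section 6 concludes. The lemmas are proved in the Appendix.

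## 2 The model

Write $Y\sim\mathcal B(\mu,\phi)$ for the beta law with shapes $\mu\phi$ and $(1-\mu)\phi$. Then $U=\log\{Y/(1-Y)\}$ has density
$$e^{\mu\phi u}(1+e^u)^{-\phi}/B(\mu\phi,(1-\mu)\phi).\tag{1}$$
We observe independent $Y_i\sim\mathcal B(\mu_i,\phi_i)$, $i=1,\dots,n$, with
$$g(\mu_i)=x_i^T\beta+f_i(\gamma),\qquad \phi_i=\phi_i(\theta)=\varphi(z_i;\theta).\tag{2}$$
The function $\varphi$ includes the precision link. The vector $\zeta=(\gamma,\theta)$ has fixed dimension, and $\gamma$ may be absent. The dimension $k$ of $\beta$, the covariates and the $f_i$ may change with $n$. The model of Simas et al. is the case $k=0$.

Let $X$ have rows $x_i^T$ and rank $k$. Put $M=I-X(X^TX)^{-1}X^T$, $f=(f_1,\dots,f_n)^T$ and $\dot f=\partial f/\partial\gamma$. Fix a compact set $\mathcal K$ and an interval $\mathcal I=[\varepsilon,1-\varepsilon]$, where $0<\varepsilon<1/2$. The parameter set is
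$$\mathcal P_n=\{(\beta,\zeta):\zeta\in\mathcal K,\ \mu_i\in\mathcal I\text{ for all }i\}.$$
We assume the following for some $c>0$ and all large $n$.

**A1.** The link maps $(0,1)$ onto $\mathbb R$ and, for a finite positive measure $\rho$ with infinite support,
$$g(\mu)=g(\tfrac12)+\int_{[-2,2]}\frac{\mu-\frac12}{1-t(\mu-\frac12)}\,\rho(dt).$$

**A2.** On a bounded open set $\mathcal O\supset\mathcal K$, the functions $f_i$ and $\varphi(z;\cdot)$ and each of their derivatives are bounded uniformly in $i,n,z$. The function $\varphi$ is jointly continuous, with values in a compact interval $\Phi\subset(0,\infty)$.

**A3.** The $z_i$ lie in a compact Euclidean set $\mathcal Z$ with finitely many connected components $\mathcal Z_1,\dots,\mathcal Z_q$. Their empirical law converges to a law $\Pi$ with support $\mathcal Z$. Distinct values of $\theta$ give distinct functions $\varphi(\cdot;\theta)$ on $\mathcal Z$. For each $j$, the number of $z_i$ in $\mathcal Z_j$ exceeds the rank of the corresponding rows of $X$ by at least $cn$.

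**A4.** On $\mathcal K$ we have $\|M\{f(\gamma)-f(\gamma')\}\|^2\ge cn\|\gamma-\gamma'\|^2$ and
$$\dot f^TM\dot f\succeq cnI,\qquad \sum_iM_{ii}\nabla\phi_i\nabla\phi_i^T\succeq cnI.$$

For $k=0$, A3 and A4 are ordinary identifiability and rank conditions. For connected $\mathcal Z$, the last part of A3 says only that $k\le(1-c)n$.

The representation in A1 holds whenever $g$ is not rational and continues analytically to a map of the upper half-plane into itself (Donoghue, 1974). The logit, log-log and complementary log-log links are compositions of such maps, and the Cauchy link $-\cot\pi\mu$ is another example.

The probit link also qualifies. The normal distribution function is entire, has no critical points, and has only $0$ and $1$ as finite asymptotic values. Its inverse therefore continues to the upper half-plane. It takes no real value there, and $g'>0$ fixes the sign of its imaginary part.

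All bounds below are uniform over $\mathcal P_n$. We write $W=O_L(a_n)$ if $E|W/a_n|^r=O(1)$ for every $r\geq1$. An event is *overwhelming* if its complement has probability $O(n^{-r})$ for every $r$. The true parameter is $\zeta$, and $\zeta'$ is a trial value. We fix a compact neighbourhood $\mathcal K_1\subset\mathcal O$ of $\mathcal K$.

## 3 Bias correction of the estimators of $\beta$ and $\zeta$

**Theorem 1.** *Assume A1–A4. Let $\tau$ be a coordinate of $\zeta$, or let $\tau=a^T\beta$ with $a^T(X^TX)^{-1}a=O(n^{-1})$. For every integer $m\ge1$ there is an estimator $\tilde\tau$ such that*
$$\sup_{\mathcal P_n}|E\tilde\tau-\tau|=O(n^{-m}),\qquad\tilde\tau-\tau=O_L(n^{-1/2}).$$

The condition on $a$ is only a normalization. For any $a\neq0$, put $\sigma_a^2=a^T(X^TX)^{-1}a$. Rescaling gives an estimator of $a^T\beta$ with bias $O(\sigma_an^{-m})$ and mean squared error $O(\sigma_a^2)$, the order of the Cramér–Rao bound.

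### 3.1 Unbiased transforms of one response

Let $\mathcal E$ consist of the smooth functions $R(\mu,\phi)$ on $\{0<\operatorname{Re}\mu<1\}\times(0,\infty)$ that are holomorphic in $\mu$, are real for real $\mu$, and satisfy
$$\partial_\phi^jR=O(e^{\delta|\operatorname{Im}\mu|})\quad\text{for all }j\ge0,\ \delta>0,$$
uniformly for $(\operatorname{Re}\mu,\phi)$ in compact sets.

Define $\mathcal S$ in the same way for functions $S(u,\phi)$ on $\{|\operatorname{Im}u|<\pi\}\times(0,\infty)$, with the bound $O(e^{\delta|\operatorname{Re}u|})$ uniform for $(\operatorname{Im}u,\phi)$ in compact sets. Both classes are algebras closed under differentiation. By A1, $g\in\mathcal E$. By (1), members of $\mathcal S$ have moments of all orders.

**Lemma 1.** *The map $S\mapsto E_{\mu,\phi}S(U,\phi)$ is a linear bijection from $\mathcal S$ onto $\mathcal E$.*

Write $R^*$ for the preimage of $R$. It is the unbiased estimator of $R$ from one response when $\phi$ is known. For the logit link,
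$$g^*=\int_0^\infty\Big[\{Y+(1-Y)e^t\}^{-\phi}-\{1-Y+Ye^t\}^{-\phi}\Big]\frac{dt}t.$$
This follows from Frullani's integral, completeness, and the identity $E(1-Y+Ye^t)^{-\phi}=e^{-\mu\phi t}$, a case of that of Cifarelli and Regazzini (1990).

To describe the effect of using a wrong precision $\phi'$, define
$$v_R(\mu,\phi,\phi')=E_{\mu,\phi}(Rg)^*(U,\phi')-E_{\mu,\phi}R^*(U,\phi')\;E_{\mu,\phi}g^*(U,\phi').$$
This smooth function vanishes at $\phi'=\phi$. Let $\Gamma_R(\mu,\phi)$ be its $\phi'$-derivative there.

**Lemma 2.** *For every $\delta>0$ there is $R\in\mathcal E$ with $|R|<\delta$ and $|\Gamma_R-1|<\delta$ on $\mathcal I\times\Phi$.*

The lemma has no counterpart in the normal linear model, where $\Gamma_R$ is a multiple of $\partial R/\partial\mu$.

### 3.2 Estimating equations free of $\beta$

Abbreviate $R^*(U_i,\phi_i(\theta'))$ to $R_i^*$, and let $e(\zeta')$ have entries $g_i^*-f_i(\gamma')$. Define $G=(G_\gamma,G_\theta)$ by
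$$G_\gamma(\zeta')=\frac1n\dot f(\gamma')^TMe(\zeta'),$$
$$G_\theta(\zeta')=\frac1n\sum_i\nabla\phi_i(\theta')\Big[R_i^*\{Me(\zeta')\}_i-M_{ii}\{R_i^*g_i^*-(Rg)_i^*\}\Big].$$
By independence,
$$EG_\theta(\zeta')=\frac1n\sum_i\nabla\phi_i(\theta')\Big[(ER_i^*)\{M\,Ee(\zeta')\}_i+M_{ii}v_R(\mu_i,\phi_i,\phi_i(\theta'))\Big].\tag{3}$$
Since $Ee(\zeta)=X\beta$ and $MX=0$, we have $EG(\zeta)=0$ exactly, for every $\beta$.

Take $R$ from Lemma 2. Differentiating $EG_\gamma$ and (3) at $\zeta$ gives
$$J:=E\,\partial G(\zeta)=\begin{pmatrix}-n^{-1}\dot f^TM\dot f&O(1)\\0&n^{-1}\sum_iM_{ii}\nabla\phi_i\nabla\phi_i^T\end{pmatrix}+O(\delta).$$
Indeed, the first term of (3) contributes $n^{-1}\sum_i\nabla\phi_iR(\mu_i,\phi_i)(M\,E\partial e)_i$, which is $O(\delta)$ because $\|E\partial e\|=O(\sqrt n)$. The implied constants do not depend on $R$. By A4, we can therefore fix $\delta$ and $R$, independently of $n$, so that $\|J^{-1}\|=O(1)$.

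Call an *average* any sum of a fixed number of statistics of the form
$$\frac1n\sum_{i,j}a_{ij}(\zeta')\,S(U_i,\phi_i(\theta'))\,S'(U_j,\phi_j(\theta')).\tag{4}$$
Here $S,S'\in\mathcal S$ do not depend on $n$, and the known matrix $(a_{ij})$ and each of its derivatives have operator norm $O(1)$ on $\mathcal O$.

Derivatives of averages are averages. So are the coordinates of $G$ and of $\zeta'$. So is $w^Te(\zeta')$ when $\|w\|=O(n^{-1/2})$, because the matrix with all rows equal to $w^T$ has bounded norm.

**Lemma 3.** *Every average $A$ satisfies $\sup_{\mathcal K_1}|EA|=O(1)$ and $\sup_{\mathcal K_1}|A-EA|=O_L(n^{-1/2})$.*

The equation $G=0$ may have several roots. The next lemma allows us to select one.

**Lemma 4.** *There is an estimator $\bar\zeta\in\mathcal K$ such that $\{\|\bar\zeta-\zeta\|\le r\}$ is overwhelming for every $r>0$.*

Let $\hat\zeta$ minimize $\|G\|$ on the closed ball of radius $r_0$ about $\bar\zeta$, with ties broken lexicographically, and put
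$$\hat\beta=(X^TX)^{-1}X^Te(\hat\zeta).$$
Choose the constant $r_0$ so small that $\|\zeta'-\zeta\|\le2r_0$ implies $\zeta'\in\mathcal K_1$ and $\|J^{-1}E\partial G(\zeta')-I\|\le1/4$.

By Lemma 3, on an overwhelming event the map $\zeta'\mapsto\zeta'-J^{-1}G(\zeta')$ sends the ball of radius $2r_0$ about $\zeta$ into itself, with Lipschitz constant $1/2$. Its unique fixed point lies within $2\|J^{-1}G(\zeta)\|$ of $\zeta$. By Lemma 4, this point equals $\hat\zeta$ on an overwhelming event. Thus $G(\hat\zeta)=0$ on that event, and $\hat\zeta-\zeta=O_L(n^{-1/2})$.

### 3.3 The second-order bias

Put $D=-J^{-1}G(\zeta)$. The usual expansion for estimating equations (Rilstone et al., 1996) is now justified by Lemma 3. It gives $E\hat\zeta-\zeta=b(\hat\zeta)+O(n^{-3/2})$, where
$$b(\hat\zeta)=-J^{-1}E\big\{(\partial G)D+\tfrac12(E\partial^2G)[D,D]\big\}\tag{5}$$
and the derivatives are taken at $\zeta$.

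For $a$ as in Theorem 1, expand the average $w^Te$ with $w=X(X^TX)^{-1}a$. The bias of $a^T\hat\beta$ is $a^Tb(\hat\beta)+O(n^{-3/2})$, where
$$b(\hat\beta)=(X^TX)^{-1}X^T\xi,\qquad\xi_i=(E\partial e_i)\,b(\hat\zeta)+E\big\{(\partial e_i)D+\tfrac12(E\partial^2e_i)[D,D]\big\}.$$
As in Simas et al., the bias is the coefficient vector of an auxiliary regression. Here, however, it depends on all the $\mu_i$, and substituting fitted means would not be justified. We estimate it through Lemma 1 instead.

### 3.4 Correction to every order

Consider polynomials $P(s,\nu;\zeta)$ in $s=(s_1,\dots,s_n)$, $s_i\in\mathbb R^l$, and $\nu=(\nu_{ij})$, where $\nu_{ij}$ stands for the moment of $s_i$ with nonzero multi-index $j$. The degree, $l$ and the orders $|j|$ are bounded independently of $n$. The coefficients are known smooth functions of $\zeta\in\mathcal O$.

Call $P$ *tame* if the following holds. Whenever the $s_i$ are independent random vectors in $[-1,1]^l$ with moments $\nu$, each moment of $P$, and of each $\zeta$-derivative of $P$, is bounded independently of $n$, $\zeta$ and the laws of the $s_i$.

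A *tame variable* is obtained from a tame $P$ by substituting $s_i=(S_1,\dots,S_l)(U_i,\phi_i)$ and its true moments, for fixed $S_1,\dots,S_l\in\mathcal S$. By Hölder's inequality, sums and products of tame variables are tame. If $A$ is an average, then $A(\zeta)$, $EA(\zeta)$ and $\sqrt n\{A(\zeta)-EA(\zeta)\}$ are tame, since the pointwise bounds in the proof of Lemma 3 use only independence and bounded moments.

**Lemma 5.** *Every tame variable $W$ is $O_L(1)$. Moreover, there is a statistic $\check W(\zeta')$, smooth in $\zeta'$, with $E\check W(\zeta)=EW$ throughout $\mathcal P_n$. Each derivative of $\check W$, including that of order zero, is tame at $\zeta'=\zeta$ and has supremum norm $O_L(1)$ on $\mathcal K_1$.*

Call a smooth function *moderate* if it and each of its derivatives grow at most polynomially, uniformly in $n$.

**Proposition 2.** *Let $V$ be a vector of averages of fixed length, let $\alpha=EV(\zeta)$, and let $F$ be moderate. Put $\tau=F(\alpha)$ and $\hat\tau=F(V(\hat\zeta))$. Then $\hat\tau-\tau=O_L(n^{-1/2})$. For every $m$ there is an estimator $\tilde\tau=\hat\tau+O_L(n^{-1})$ with bias $O(n^{-m})$.*

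*Proof.* Enlarge $V$ to include the entries of $\partial G$. Since $J$ and $J^{-1}$ are bounded, a smooth cutoff represents the entries of $J^{-1}$ as moderate functions of $\alpha$. Let $\mathcal R$ be the ring of finite sums $\sum_tF_t(\alpha)W_t$, with $F_t$ moderate and $W_t$ tame. Its elements are $O_L(1)$.

Write $\equiv$ for equality up to $O_L(n^{-m})$. All variables below are $O_L(n^C)$ for some $C$, so the complements of overwhelming events can be ignored.

Let $\Delta=\sqrt n(\hat\zeta-\zeta)$. Taylor expansion of $G(\hat\zeta)=0$, with Lemma 3 for the remainder, gives
$$\Delta\equiv\sqrt nD-n^{-1/2}J^{-1}\Big\{\sqrt n(\partial G-J)\Delta+\sum_{j=2}^{2m}\frac{n^{-(j-2)/2}}{j!}\,\partial^jG[\Delta,\dots,\Delta]\Big\}.$$
The entries of $\sqrt nD$ and the coefficients inside the braces belong to $\mathcal R$. Substituting the relation into itself $2m$ times yields $\Delta\equiv\sqrt nD+n^{-1/2}Z$, where $Z$ has entries in $\mathcal R$. Expanding $V$ about $\zeta$, and then $F$ about $\alpha$, gives
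$$\hat\tau\equiv\tau+\nabla F(\alpha)^T\{V(\zeta)-\alpha+(E\partial V)D\}+n^{-1}Z_0,\qquad Z_0\in\mathcal R.\tag{6}$$
The middle term lies in $n^{-1/2}\mathcal R$ and has mean zero.

To each $Z=\sum_tF_t(\alpha)W_t\in\mathcal R$ attach the statistic
$$Z^\dagger=\sum_tF_t(V(\hat\zeta))\,\check W_t(\hat\zeta)=O_L(1).$$
The same expansions and Lemma 5 give $Z^\dagger\equiv\sum_tF_t(\alpha)\check W_t(\zeta)+n^{-1/2}Z'$ for some $Z'\in\mathcal R$. Hence
$$EZ^\dagger=EZ+n^{-1/2}EZ'+O(n^{-m}).\tag{7}$$
The functions and polynomials representing $Z_0$ and $Z'$ arise from formal Taylor expansions, so they do not depend on the true parameter. We may therefore set $Z_{j+1}=-Z_j'$ and define the estimator
$$\tilde\tau=\hat\tau-\sum_{j=0}^{2m-1}n^{-1-j/2}Z_j^\dagger.$$
By (6) and (7), its bias telescopes to $n^{-1-m}EZ_{2m}+O(n^{-m})=O(n^{-m})$. ∎

Theorem 1 follows by taking $V(\zeta')=(\zeta',w^Te(\zeta'))$ with $w=X(X^TX)^{-1}a$. Then $\|w\|=O(n^{-1/2})$ and $\alpha=(\zeta,a^T\beta)$.

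## 4 Bias correction of the estimators of $\mu$ and $\phi$

A nonlinear transformation of corrected coefficients is generally biased again, so we apply Proposition 2 to each target directly. Because $\alpha$ is bounded, a smooth function may be cut off to make it moderate. The following quantities thus have estimators with error $O_L(n^{-1/2})$ and bias $O(n^{-m})$.

- **Precisions.** This holds for $\varphi(z;\theta)$ at every $z\in\mathcal Z$, and in particular for each $\phi_i$.
- **Means.** This holds for $g^{-1}(x_0^T\beta+f_0(\gamma))$ when $f_0$ satisfies A2 and $x_0^T(X^TX)^{-1}x_0=O(n^{-1})$.
- **Sample averages.** This holds for $n^{-1}\sum_iR(\mu_i,\phi_i)$ for any $R\in\mathcal E$, by including $n^{-1}\sum_iR_i^*$ in $V$.

Smooth combinations are also covered. An example is the average marginal effect $\beta_j\,n^{-1}\sum_i\mu_i(1-\mu_i)$ under the logit link, provided $\{(X^TX)^{-1}\}_{jj}=O(n^{-1})$.

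## 5 Some special cases

### 5.1 The linear model with dispersion covariates

Let $g(\mu_i)=x_i^T\beta$ and $\log\phi_i=\theta_1+z_i^T\theta_2$, with $g$ as in A1. Suppose that $\mathcal Z$ is compact and connected, and that the limit law $\Pi$ has support $\mathcal Z$ and gives no mass to hyperplanes.

**Corollary 3.** *In this model, Theorem 1 and Section 4 hold for every sequence of full-rank matrices $X$ with $k\le\kappa n$, for any fixed $\kappa<1$.*

*Proof.* Only the last inequality of A4 needs an argument. By weak convergence and compactness of the unit sphere, there is $\delta>0$ with the following property. For large $n$ and every unit vector $t$, at most $(1-\kappa)n/2$ indices satisfy $|(1,z_i^T)t|\le\delta$. Since $0\le M_{ii}\le1$ and $\sum_iM_{ii}\ge(1-\kappa)n$,
$$\sum_iM_{ii}(t^T\nabla\phi_i)^2\ge(\min\Phi)^2\delta^2(1-\kappa)n/2.\qquad∎$$

This includes a separate intercept for each pair of observations.

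If the precision instead takes one free value in each of finitely many groups, the rank condition in A3 implies A4. Indeed, $M$ dominates the projector onto the vectors that are supported on one group and orthogonal to the columns of $X$. For constant precision the condition is again $k\le\kappa n$.

### 5.2 The nonlinear model with a fixed number of parameters

Let $k=0$. The construction of $\hat\zeta$ and $\tilde\tau$ uses only that $G$ is a vector of averages with $EG(\zeta)=0$ and $\|J^{-1}\|=O(1)$. The score divided by $n$ has these properties, by A4 and because $u$ and $\log(1+e^u)$ belong to $\mathcal S$.

With this choice, $\hat\zeta$ is the consistent root of the likelihood equations, and (5) is the Cox–Snell bias studied by Simas et al. The corrected estimator differs from $\hat\zeta$ by $O_L(n^{-1})$. It is therefore asymptotically efficient, with bias $O(n^{-m})$.

### 5.3 Nearly saturated models

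**Proposition 4.** *Let the precision be constant and range over a nondegenerate compact interval. Let $X=(I_k\ \ 0)^T$ and $f_i=g(1/2)$. If $k/n\to1$, then*
$$n\inf_T\sup_{\mathcal P_n}E(T-\phi)^2\to\infty.$$

*Proof.* We use the standard argument for mixture models (van der Vaart, 1998, Chapter 25). Fix an interior value $\phi_0$ and draw $\mu$ from the uniform law $\pi$ on $\mathcal I$. Let $\ell(U)$ be the score for $\phi$ in the resulting mixture.

The variables $E\{\omega(\mu)\mid U\}$, with $\omega$ bounded and $\int\omega\,d\pi=0$, are dense among the centred square-integrable functions of $U$. Indeed, a centred function orthogonal to all of them has mean zero under almost every $\mu\in\mathcal I$. It then vanishes by uniqueness of Laplace transforms.

Given $N>0$, choose $\omega$ with $\|\ell-E(\omega\mid U)\|_2\le1/N$. The mixtures with precision $\phi_0+t$ and mixing law $(1-t\omega)\pi$ are differentiable in quadratic mean at $t=0$, with information at most $N^{-2}$.

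Draw $\mu_1,\dots,\mu_k$ independently from these mixing laws, and compare $t=0$ with $t=N/\sqrt n$. The squared Hellinger distance between the two laws of the sample is at most
$$k\{N^{-2}/4+o(1)\}t^2+C(n-k)t^2=1/4+o(1).$$
Their total variation distance is thus at most $1/2+o(1)$. Le Cam's two-point inequality bounds the maximum risk below by $\{1/16+o(1)\}N^2/n$, and $N$ is arbitrary. ∎

## 6 Conclusions

In beta regression with nonlinear terms and dispersion covariates, bias can be removed to every order while keeping the root-$n$ rate, even when the number of linear covariates is an arbitrary fraction of $n$ below one. By Proposition 4, no larger range of $k$ permits this on all designs.

The result has limits. The means must stay away from $0$ and $1$, only the linear part of the mean predictor may grow, and efficiency is proved only in fixed dimension. Lemma 2 is an existence statement, and the function it supplies may give $R^*$ a large variance. We make no claim about performance at a given sample size.

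## Appendix

### Proof of Lemma 1

Write $B_\mu=B(\mu\phi,(1-\mu)\phi)$. The expectation $R$ of $S\in\mathcal S$ satisfies
$$R(\mu,\phi)B_\mu=\int_{\mathbb R}S(u,\phi)(1+e^u)^{-\phi}e^{\mu\phi u}\,du,$$
which defines $R$ on the whole strip. Move the contour to $\operatorname{Im}u=\pm y$, with $y<\pi$ and the sign of $\operatorname{Im}\mu$. The integral and its $\phi$-derivatives are then bounded by $e^{-y\phi|\operatorname{Im}\mu|}$ times a polynomial in $|\mu|$.

By Stirling's formula, $|B_\mu|$ equals $e^{-\pi\phi|\operatorname{Im}\mu|}$ up to polynomial factors, and the $\phi$-derivatives of $\log B_\mu$ grow at most polynomially. Since $y<\pi$ is arbitrary, $R\in\mathcal E$.

Conversely, for $R\in\mathcal E$ put
$$R^*(u,\phi)=(1+e^u)^\phi\,\frac{\phi}{2\pi\mathrm i}\int_{\operatorname{Re}\mu=x}R(\mu,\phi)B_\mu e^{-\mu\phi u}\,d\mu.$$
The integral and its $\phi$-derivatives converge for $|\operatorname{Im}u|<\pi$ and do not depend on $x\in(0,1)$. Taking $x$ near $0$ when $\operatorname{Re}u\le0$, and near $1$ otherwise, shows that $R^*\in\mathcal S$. The two maps are mutually inverse by Fourier inversion. ∎

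### Proof of Lemma 2

It suffices to treat one value of $\phi$, with $R$ depending on $\mu$ alone. Indeed, the strict inequalities persist for nearby $\phi$. We may then take $R=\sum_j\chi_j(\phi)R_j(\mu)$ for a finite smooth partition of unity on $\Phi$. We have $\Gamma_R=\sum_j\chi_j\Gamma_{R_j}$, because each $v_{R_j}$ vanishes at $\phi'=\phi$.

Fix $\phi$ and regard $R$, $g$ and $\Gamma_R$ as functions of $p=\mu\phi$. Put $\mathcal J=\phi\mathcal I$, $B(s)=B(s,\phi-s)$ and
$$L(s,p)=\frac{g(s)-g(p)}{s-p}=\frac1\phi\int\frac{\rho(dt)}{\{1-t(s/\phi-\frac12)\}\{1-t(p/\phi-\frac12)\}}.$$
For distinct $p_j\in(0,\phi)$, the Loewner matrix $(L(p_j,p_{j'}))$ is positive definite. This is because it is the Gram matrix of linearly independent rational functions of $t$, and $\rho$ has infinite support.

*Step 1: a formula for $\Gamma_R$.* Fix $p\in\mathcal J$ and let $H=\{R-R(p)\}\{g-g(p)\}$. By linearity, $\Gamma_R(p)=E\,\partial_\phi H^*$. Since $H$ has a double zero at $p$, both $EH^*$ and $E(H^*U)$ vanish. Differentiating $E_{\mu,\phi}H^*(U,\phi)=0$ in $\phi$ at fixed $\mu$ therefore gives
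$$\Gamma_R(p)=E\{H^*\log(1+e^U)\}.$$
Insert the Mellin–Barnes formula
$$\log(1+e^u)=\frac1{2\mathrm i}\int_{\operatorname{Re}t=x}\frac{e^{tu}}{t\sin\pi t}\,dt,\qquad0<x<\min(1,\phi-p),$$
and integrate over $u$ first. The double zero allows us to move the line to $x=0$, giving
$$\Gamma_R(p)=\frac1{2\mathrm i}\int_{\operatorname{Re}s=p}\frac{R(s)-R(p)}{s-p}K_p(s)\,ds,\qquad K_p(s)=\frac{B(s)}{B(p)}\,\frac{g(s)-g(p)}{\sin\pi(s-p)}.\tag{8}$$
In the strip $0<\operatorname{Re}s<\phi$, the function $K_p$ decays exponentially along vertical lines. It is holomorphic except at the points $p+j$ with $j$ a nonzero integer.

*Step 2: duality.* Suppose that finite real measures $\lambda_1,\lambda_2$ on $\mathcal J$ satisfy
$$\int R\,d\lambda_1+\int\Gamma_R\,d\lambda_2=0\quad\text{for all }R.$$
We shall prove that $\lambda_2=0$. By the Hahn–Banach theorem, the pair $(0,1)$ then lies in the uniform closure of the pairs $(R,\Gamma_R)$, as required.

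Take $R(s)=e^{ts}$ and multiply by $e^{-tw}$. Integrate over $t>0$ if $\operatorname{Re}w>\max\mathcal J$, and over $t<0$ if $\operatorname{Re}w<\min\mathcal J$. Fubini's theorem applies because the divided difference in (8) is at most $|t|e^{tp}$ in modulus. In both cases,
$$\int\frac{\lambda_1(dp)}{w-p}+\int\frac{C_p(w)}{w-p}\,\lambda_2(dp)=0,\qquad C_p(w)=\frac1{2\mathrm i}\int_{\operatorname{Re}s=p}\frac{K_p(s)}{w-s}\,ds.\tag{9}$$

Let $\Omega=\{0<\operatorname{Re}w<\phi,\ \operatorname{Im}w>0\}$. By deforming the contour, the branches of $C_p$ to the right and to the left of the line each continue holomorphically to $\Omega$. The continuations are locally bounded uniformly in $p$. By the residue theorem, they differ by $\pi K_p(w)$.

Equation (9) holds for each continuation on an open part of $\Omega$, and hence on all of $\Omega$. Subtract the two identities and divide by $\pi B(w)\ne0$. With $\lambda(dp)=\lambda_2(dp)/B(p)$, we obtain
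$$\int\frac{L(w,p)}{\sin\pi(w-p)}\,\lambda(dp)=0,\qquad w\in\Omega.\tag{10}$$

*Step 3: positivity.* The integrand in (10) is real for real $w$. It has simple poles at $w=p+j$, with residues $(-1)^jL(p+j,p)/\pi$. Take imaginary parts and let $\operatorname{Im}w\downarrow0$. Stieltjes inversion gives
$$\sum_{j\in\mathbb Z}(-1)^j\int\chi(p+j)L(p+j,p)\,\lambda(dp)=0\tag{11}$$
for continuous $\chi$ with compact support in $(0,\phi)$. Thus (11) also holds for bounded Borel $\chi$ supported on $\mathcal J$.

Let $\lambda_0$ be the image of $|\lambda|$ under the fractional part. For $x\in[0,1)$ and integer $j$, write $\lambda(j+dx)=c_j(x)\lambda_0(dx)$, where $|c_j|\le1$ and $c_j(x)=0$ if $x+j\notin\mathcal J$. Choosing $\chi(x+j)=c_j(x)$ in (11) gives
$$\int\sum_{j,j'}(-1)^{j+j'}c_j(x)c_{j'}(x)L(x+j,x+j')\,\lambda_0(dx)=0.$$
Positive definiteness forces every $c_j$ to vanish $\lambda_0$-almost everywhere. Hence $\lambda_2=0$. ∎

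### Proof of Lemma 3

In (4), write each factor as its mean plus a centred variable, denoted by $\epsilon_i$ or $\epsilon_j'$. The vectors of means have norm $O(\sqrt n)$ and $a_{ii}=O(1)$, so $EA=O(1)$.

The variable $n(A-EA)$ consists of $\sum_{i\ne j}a_{ij}\epsilon_i\epsilon_j'$ and of sums of independent centred variables whose coefficient vectors have norm $O(\sqrt n)$. Burkholder's inequality bounds the latter sums by $O_L(\sqrt n)$. Applied twice, it also gives
$$\Big\|\sum_i\epsilon_i\sum_{j<i}a_{ij}\epsilon_j'\Big\|_r^2\le C_r\sum_{i,j}a_{ij}^2=O(n),\qquad r\ge2,$$
and likewise for $j>i$. These bounds hold uniformly in $\zeta'\in\mathcal O$, for $A$ and its derivatives. Sobolev's inequality on finitely many balls covering $\mathcal K_1$ bounds the supremum. ∎

### Proof of Lemma 4

Following an idea of Kiefer and Wolfowitz (1956), we describe the means by a mixing law. Let $\mathcal M(\theta')$ be the set of laws of $(z,Y)$ obtained by giving $(z,\mu)$ any law on $\mathcal Z\times\mathcal I$ and drawing $Y\sim\mathcal B(\mu,\varphi(z;\theta'))$. Let $P_n$ be the empirical law of the $(z_i,Y_i)$, and let $d$ be the Wasserstein distance of order one. Note that $EP_n\in\mathcal M(\theta)$.

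Put $M_0=M$. For $1\le j\le q$, let $M_j$ project onto the vectors that are supported on $\{i:z_i\in\mathcal Z_j\}$ and orthogonal to the columns of $X$. By A3, $\operatorname{tr}M_j\ge cn$. The averages
$$Q_j(\zeta')=\frac1n\Big[e^TM_je-\sum_i(M_j)_{ii}\{(g_i^*)^2-(g^2)_i^*\}\Big]$$
have expectations
$$EQ_j(\zeta')=\frac1n\|M_jEe(\zeta')\|^2+\frac1n\sum_i(M_j)_{ii}\,v_g(\mu_i,\phi_i,\phi_i(\theta')).\tag{12}$$

Set $\delta_n=1/\log n$. Call $\zeta'\in\mathcal K$ *feasible* if $d(P_n,\mathcal M(\theta'))\le\delta_n$ and $Q_j(\zeta')\le\delta_n$ for $0\le j\le q$. Let $\bar\zeta$ maximize $\sum_i\phi_i(\theta')$ over this compact set, with ties broken lexicographically. If the set is empty, take a fixed point of $\mathcal K$.

Consider the event on which $d(P_n,EP_n)\le\delta_n$ and $\sup_{\mathcal K}|Q_j-EQ_j|\le\delta_n$ for all $j$. It is overwhelming, by Lemma 3 and by Hoeffding's inequality applied to a partition of $\mathcal Z\times[0,1]$ into $(\log n)^{O(1)}$ cells of diameter at most $\delta_n/4$. On this event $\zeta$ is feasible.

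We claim that $\|\bar\zeta-\zeta\|\to0$ uniformly on this event. Otherwise there are parameters and samples in the event, along a subsequence, with $\zeta_n\to\zeta$ and $\bar\zeta_n\to\zeta'\ne\zeta$. Pass to a further subsequence along which the two mixing laws converge. The limits produce the same law of $(z,Y)$, with $z$-marginal $\Pi$. By (1), for $\Pi$-almost every $z$,
$$\Lambda(u)(1+e^u)^{-\varphi(z;\theta)}=\Lambda_1(u)(1+e^u)^{-\varphi(z;\theta')}.$$
Here $\Lambda$ and $\Lambda_1$ are Laplace transforms of nonzero positive measures with compact support, so they are entire.

Continue the identity to $|\operatorname{Im}u|<\pi$ and let $u\to\mathrm i\pi$. Comparing orders of vanishing shows that $\varphi(z;\theta')-\varphi(z;\theta)$ is an integer. By continuity and A3, this difference equals a constant integer $N_j$ on each $\mathcal Z_j$.

For an integer $N\ge1$, multiply the beta density by $\{y+(1-y)\}^N$ and expand. This expresses $\mathcal B(\mu,\phi)$ as a mixture, with positive weights, of the laws
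$$\mathcal B\Big(\frac{\mu\phi+t}{\phi+N},\ \phi+N\Big),\qquad t=0,\dots,N.$$
Thus $v_g(\mu,\phi,\phi+N)$ is the variance of $g\{(\mu\phi+t)/(\phi+N)\}$ under those weights. It is bounded below by a positive constant on $\mathcal I\times\Phi$.

If some $N_j\ge1$, continuity of $v_g$ and (12) give $\liminf (EQ_j)(\bar\zeta_n)>0$. This contradicts $(EQ_j)(\bar\zeta_n)\le2\delta_n$. Hence all $N_j\le0$. Maximality gives $\sum_jN_j\Pi(\mathcal Z_j)\ge0$, and each $\Pi(\mathcal Z_j)$ is positive. So all $N_j=0$, and $\theta'=\theta$.

It follows that the entries of $(Ee)(\bar\zeta_n)-X\beta_n-\{f(\gamma_n)-f(\bar\gamma_n)\}$ and the values of $v_g$ in (12) tend uniformly to zero. Equation (12) with $j=0$ and A4 then give $\gamma'=\gamma$, a contradiction. ∎

### Proof of Lemma 5

We first establish an extrapolation principle. Let $Q(\nu)$ be a polynomial of bounded degree in moments of bounded order. Suppose that $|Q|\le1$ whenever each block $\nu_i$ consists of the moments of a probability law on $[-1,1]^l$. Then $Q$ is bounded on each cube $\{\max|\nu_{ij}|\le C\}$, by a constant independent of $n$.

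To see this, let $\nu^0$ be the moments of the uniform laws. The Gram matrix of the monomials on $[-1,1]^l$ is invertible. Hence each block of $\nu^0+t(\nu-\nu^0)$ consists of the moments of $2^{-l}\{1+t\pi_i(s)\}$, where $\pi_i$ is a polynomial with integral zero and bounded coefficients. These are probability densities for $|t|\le t_0$, with $t_0>0$ independent of $n$. The polynomial $t\mapsto Q(\nu^0+t(\nu-\nu^0))$ has bounded degree and is bounded by one on $[-t_0,t_0]$. It is therefore bounded at $t=1$.

Now let $W$ come from the tame polynomial $P$. By independence, $Q_r(\nu)=E\,P(s,\nu;\zeta)^r$ is a polynomial of bounded degree in moments of bounded order. The true moments are bounded, so the principle gives $EW^r=O(1)$ for every integer $r\geq1$. Thus $W=O_L(1)$.

The principle also shows that $Q_1$ and each of its $\zeta$-derivatives are bounded on bounded cubes. We have $EW=Q_1(\nu;\zeta)$, where $\nu_{ij}=R_j(\mu_i,\phi_i)$ and $R_j\in\mathcal E$ by Lemma 1.

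In each term of $Q_1$, replace the whole nonconstant monomial $\nu_i^h$ coming from block $i$ by a new variable $y_{ih}$. The resulting polynomial $\tilde Q(y;\zeta)$ is affine in each block. If the $y_i$ are the moments of independent random blocks $\nu_i$ in a unit cube, then $\tilde Q(y)=EQ_1(\nu)$. A second use of the principle bounds $\tilde Q$ and each of its $\zeta$-derivatives on bounded cubes.

Since $\mathcal E$ is an algebra, $R^h=\prod_jR_j^{h_j}$ belongs to $\mathcal E$. Define
$$\check W(\zeta')=\tilde Q\Big(\big((R^h)^*(U_i,\phi_i(\theta'))\big)_{i,h};\ \zeta'\Big).$$
Since $\tilde Q$ is affine in each block, independence gives $E\check W(\zeta)=EW$.

Thus $\check W$ is a polynomial of bounded degree in statistics from $\mathcal S$, and this polynomial is bounded on bounded cubes, as are those obtained by differentiating its coefficients. The same is true of every total derivative of $\check W$ in $\zeta'$. Indeed, the chain rule adds only directional derivatives along vectors with bounded entries. These are bounded because the restriction of the polynomial to a line has bounded degree.

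All derivatives of $\check W$ are therefore tame at $\zeta$. The principle bounds their moments uniformly in $\zeta'\in\mathcal O$, and Sobolev's inequality bounds their suprema on $\mathcal K_1$. ∎

## References

Bellio, R., Kosmidis, I., Salvan, A. and Sartori, N. (2023). Parametric bootstrap inference for stratified models with high-dimensional nuisance specifications. *Statist. Sinica* 33.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* 18.

Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. *J. R. Statist. Soc. B* 30.

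Donoghue, W. F. (1974). *Monotone Matrix Functions and Analytic Continuation.* Springer.

Ferrari, S. and Cribari-Neto, F. (2004). Beta regression for modelling rates and proportions. *J. Appl. Statist.* 31.

Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika* 80.

Grün, B., Kosmidis, I. and Zeileis, A. (2012). Extended beta regression in R: shaken, stirred, mixed, and partitioned. *J. Statist. Softw.* 48.

Guerrier, S., Karemera, M., Orso, S. and Victoria-Feser, M.-P. (2020). Asymptotically optimal bias reduction for parametric models. arXiv:2002.08757.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75.

Kenne Pagui, E. C., Salvan, A. and Sartori, N. (2017). Median bias reduction of maximum likelihood estimates. *Biometrika* 104.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.

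Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* 50.

Kosmidis, I. and Firth, D. (2010). A generic algorithm for reducing bias in parametric estimation. *Electron. J. Statist.* 4.

Lunardon, N. (2018). On bias reduction and incidental parameters. *Biometrika* 105.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Ospina, R., Cribari-Neto, F. and Vasconcellos, K. L. P. (2006). Improved point and interval estimation for a beta regression model. *Comput. Statist. Data Anal.* 51.

Rilstone, P., Srivastava, V. K. and Ullah, A. (1996). The second-order bias and mean squared error of nonlinear estimators. *J. Econometrics* 75.

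Simas, A. B., Barreto-Souza, W. and Rocha, A. V. (2010). Improved estimators for a general class of beta regression models. *Comput. Statist. Data Anal.* 54. arXiv:0809.1878.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Washio, Y., Morimoto, H. and Ikeda, N. (1956). Unbiased estimation based on sufficient statistics. *Bull. Math. Statist.* 6.
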